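# A Sharp Lower Bound on the Cost of Annealing with Metropolis Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the standard unbiased estimators of a partition function obtained by annealing from a reference distribution $\pi^{(0)}$ to a target $\pi$, when every move is a Metropolis step whose proposal satisfies detailed balance for $\pi^{(0)}$. The intermediate Hamiltonians and the proposals, local or not, are arbitrary but fixed in advance. Any unbiased resampling is allowed. We prove that the mean number of steps, initial samples included, times the relative variance is at least $k^2/4$, where $k$ is the relative entropy of $\pi$ with respect to $\pi^{(0)}$ in bits. For every target with bounded density relative to an atomless $\pi^{(0)}$, the infimum of this product is at most $(k/2+6)^2$, so the constant is sharp. We also show that if the budget is small compared with the squared Rényi divergence of order $1/2$, then the estimate is far too small with high probability.

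**PACS numbers:** 02.70.Tt, 02.50.Ga, 05.10.Ln

---

More than thirty years ago, Caracciolo, Pelissetto and Sokal [1] found an obstacle that no choice of proposal can remove from the Metropolis method [2]. If the proposal satisfies detailed balance for $\pi^{(0)}$ and the target is $\pi$, then the energy $H=-\log(d\pi/d\pi^{(0)})$ needs at least of order $\mathrm{var}(H)$ steps to decorrelate. Their bound sees only the fluctuations of $H$. But $H$ also contains an additive constant, the free energy of $\pi$ relative to $\pi^{(0)}$, and its mean gives the relative entropy

$$K=-\langle H\rangle_\pi ,\qquad k=K/\log 2 .$$

Here we ask how many Metropolis steps are needed to find the constant, and we show that the answer is governed by the mean.

The usual method is to anneal a set of weighted walkers from $\pi^{(0)}$ to $\pi$. This is done in annealed importance sampling [3], population annealing [4] and sequential Monte Carlo [5]. The user chooses the intermediate Hamiltonians, the proposals and the resampling rule. Suppose that the first two are fixed in advance and that all proposals satisfy detailed balance for $\pi^{(0)}$. We prove that relative error $\epsilon$ then costs at least $k^2/(4\epsilon^2)$ steps, and that for bounded densities no better bound exists, up to an additive constant in $k$.

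Without annealing, about $e^K$ samples are needed when $H$ is concentrated [6]. With annealing, the cost has been computed under ideal-mixing assumptions [7], which also lead to the familiar $K^2$ cost of nested sampling [8]. For real Markov kernels there are upper bounds quadratic in the dimension [9,10], and formulas for the variance along a given slow path in terms of autocorrelation times [10,11]. Inserting the bound of [1] into those formulas suggests the order $K^2$, but only for a slow change of temperature without resampling. The lower bounds known to us concern a particular kernel [12], a given kernel with optimal resampling [13], or worst-case targets with exact samples available at every temperature [14]. The bound below holds for each target and each finite run, with no mixing assumption.

We first fix notation. The state space $S$ is standard Borel, and for the moment $\pi^{(0)}$ is any $\sigma$-finite measure. Let $\gamma:S\to[0,\infty)$ be a Boltzmann weight and put $m=\gamma\pi^{(0)}$. A *Metropolis kernel for $\gamma$* proposes $x\to y$ from a kernel $P^{(0)}$ that satisfies detailed balance for $\pi^{(0)}$, and accepts with probability $\min(1,\gamma(y)/\gamma(x))$. The resulting kernel $P$ on $\{\gamma>0\}$ satisfies detailed balance for $m$.

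The other acceptance functions $F$ of [1] give nothing new. Indeed $F(t)=\min(1,t)\,F(\max(t,1/t))$, and the second factor is symmetric under $x\leftrightarrow y$, so it can be absorbed into $P^{(0)}$.

Write $\langle\,\cdot\,\rangle_x$ for an average over one step $x\to y$ of $P$, and put $z(x,y)=\log^+[\gamma(x)/\gamma(y)]$. A proposal is accepted with probability $e^{-z}$, so

$$\langle e^{z}\,\mathbf 1_{y\ne x}\rangle_x\le 1,\qquad \langle z\rangle_x\le 1/e . \tag{1}$$

For a random variable $\xi\ge0$, let $\mathrm{Ent}(\xi)=\langle\xi\log\xi\rangle-\langle\xi\rangle\log\langle\xi\rangle$. Let

$$G(t)=t\log(1+t^{-2}),\qquad c=\max_{t>0}G(t)=0.8047\ldots<\log4 .$$

We shall use the following bound on the binary entropy [15]:

$$h(p)\equiv-p\log p-(1-p)\log(1-p)\le\sqrt{p(1-p)}\,\log4 . \tag{2}$$

**Lemma.** If $\xi\ge0$ has mean $a>0$ and standard deviation $s<\infty$, then

$$\mathrm{Ent}(\xi)\le a\log(1+s^2/a^2)\le cs , \tag{3}$$

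and for every $q\ge0$,

$$\mathrm{Ent}(\xi)+\mathrm{Ent}\big((q-\xi)^+\big)\le s\log4 . \tag{4}$$

*Proof.* Inequality (3) is Jensen's inequality for the law weighted by $\xi/a$.

For (4), we may assume $s=1$ by scaling, so that $\mathrm{Ent}(\xi)\le G(a)$. Let $b=(q-\xi)^+$ have mean $a'$ and variance $v$; the case $a'=0$ is covered by (3). We have $v\le1$, because $b$ is a 1-Lipschitz function of $\xi$. Since $0\le b\le q$, we also have

$$v\le a'(q-a')=a'\langle\min(\xi,q)\rangle\le aa' .$$

If $aa'\ge1$, then (3) gives $\mathrm{Ent}(b)\le G(a')$. If $aa'<1$, it gives $\mathrm{Ent}(b)\le a'\log(1+a/a')\le G(1/a)$, because the middle expression increases with $a'$.

It remains to show that $G(t)+G(t')\le\log4$ whenever $tt'\ge1$ and $t\le t'$. The function $G$ decreases on $[1,\infty)$, since there $G'(t)\le t^{-2}-2/(1+t^2)\le0$. If $t\ge1$, both terms are therefore at most $G(1)=\log2$. If $t<1$, put $p=t^2/(1+t^2)$. The sum is then at most

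$$G(t)+G(1/t)=\frac{h(p)}{\sqrt{p(1-p)}}\le\log4 .\qquad∎$$

For a probability measure $\nu$, put $K(\nu)=\int\log(d\nu/d\pi^{(0)})\,d\nu$. We call $K(\nu)$ finite if the integral converges absolutely. Our lower bound rests on an estimate of how much one Metropolis step can change this quantity.

**Proposition.** Let $P$ be a Metropolis kernel for $\gamma$, and let $\nu=um$ be a probability measure with $K(\nu)$ finite. Let $s(x)$ be the standard deviation of $u$ under $P(x,\cdot)$, and suppose that $\int s\,dm<\infty$. Then $K(\nu P)$ is finite, and

$$-c\int s\,dm\;\le\;K(\nu)-K(\nu P)\;\le\;(\log4)\int s\,dm . \tag{5}$$

If $\gamma$ takes only the values 0 and 1, then $\log4$ may be replaced by $c$.

*Proof.* Write $\mathrm{Ent}_x$ for the entropy under $P(x,\cdot)$. Suppose that $b\ge0$ has finite second moment under this law and that $b(x)=0$. By $\log t\le t-1$ and (1),

$$\langle bz\rangle_x-\mathrm{Ent}_x(b)=\Big\langle b\log\frac{e^z\langle b\rangle_x}{b}\Big\rangle_x\le\langle b\rangle_x\,\langle e^z\mathbf 1_{b>0}\rangle_x-\langle b\rangle_x\le0 . \tag{6}$$

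Now let $(X,Y)$ have the law $m(dx)P(x,dy)u(y)$. By detailed balance, $Y$ has law $\nu$ and $X$ has law $(Pu)m=\nu P$. The densities of these laws relative to $\pi^{(0)}$ are $\gamma u$ and $\gamma Pu$, and

$$\log(\gamma u)(Y)-\log(\gamma Pu)(X)=\log\frac{u(Y)}{Pu(X)}+z(Y,X)-z(X,Y).$$

Each term on the right is integrable:

- The first has negative part of mean at most $1/e$. Its mean is $\int\mathrm{Ent}_x(u)\,m(dx)$, which is finite by (3).
- By detailed balance, the second has mean $\int u(x)\langle z\rangle_x\,m(dx)\le1/e$.
- The third has mean $\int\langle uz\rangle_x\,m(dx)$. Taking $b=(u-u(x))^+$ in (6) and using (3) gives $\langle uz\rangle_x\le u(x)/e+cs(x)$.

Hence $K(\nu P)$ is finite, and

$$K(\nu)-K(\nu P)=\int\Big\{\mathrm{Ent}_x(u)+\big\langle(u(x)-u)\,z\big\rangle_x\Big\}\,m(dx). \tag{7}$$

By (6) and (4), the expression in braces is at most

$$\mathrm{Ent}_x(u)+\mathrm{Ent}_x\big((u(x)-u)^+\big)\le s(x)\log4 .$$

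By (6) and (3), it is at least $-\mathrm{Ent}_x((u-u(x))^+)\ge-cs(x)$. If $\gamma$ is an indicator, then $z=0$ for every move that is made, and (3) alone gives the upper bound with $c$. ∎

The two terms in (7) are the entropy produced by the step and the heat drawn from the bath. The heat is limited by the same fact that was used in [1], namely that large uphill moves are exponentially rare. Equality holds in the upper bound for two states of weights $1$ and $1/2$, with a flip as the proposal and $\nu$ concentrated on the heavier state.

We turn to the algorithms. Unless stated otherwise, $\pi^{(0)}$ is now a probability measure. The target is $\pi=Z^{-1}\gamma\pi^{(0)}$, and $Z\in(0,\infty)$ is to be estimated.

Fix weights $\gamma_0=1,\gamma_1,\dots,\gamma_n,\gamma_{n+1}=\gamma$, each vanishing wherever its predecessor does. Put $m_i=\gamma_i\pi^{(0)}$. For $1\le i\le n$, fix a Metropolis kernel $P_i$ for $\gamma_i$; the proposal may change with $i$.

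An *annealing algorithm* starts from a fixed number $N_0\ge1$ of independent samples of $\pi^{(0)}$. These walkers each have weight $1/N_0$. Stage $i=1,\dots,n$ has three parts.

**(a)** The weight $w$ of each walker at $x$ is multiplied by $\gamma_i(x)/\gamma_{i-1}(x)$. Walkers of weight zero are dropped.

**(b)** The list of walkers is replaced by a new finite list with positive weights, of possibly random length $N_i$. The rule may depend on the whole past. We require only that, for every $f\ge0$, the conditional mean of the new $\sum wf(x)$ equal the old one.

**(c)** The walkers make one step of $P_i$, independently of one another.

The estimate and its cost are

$$\hat Z=\sum w\,\frac{\gamma(x)}{\gamma_n(x)},\qquad N=N_0+N_1+\dots+N_n .$$

Omitting (b) gives annealed importance sampling. Resampling in proportion to the weights, and giving each new walker the mean weight, gives the usual product estimator of [4,5]. The $\gamma_i$ may repeat, so sweeps at a fixed temperature are included, in random or sequential order.

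By induction on $i$, after either (b) or (c) of stage $i$ we have

$$\Big\langle\sum wf(x)\Big\rangle=\int f\,dm_i . \tag{8}$$

In particular $\langle\hat Z\rangle=Z$. We write $\epsilon^2=\mathrm{var}(\hat Z/Z)$, and in the proofs we rescale $\gamma$ so that $Z=1$.

The expected final contribution of a walker of unit weight, at the end of stage $i$, is the function $u_i$ given by

$$u_n=\gamma/\gamma_n,\qquad u_{i-1}=(\gamma_i/\gamma_{i-1})\,P_iu_i .$$

By detailed balance, the measures $\nu_i=u_im_i$ satisfy

$$\nu_n=\pi,\qquad\nu_{i-1}=\nu_iP_i . \tag{9}$$

Thus they are the laws of the annealing run backwards from $\pi$. Let $s_i(x)$ be the standard deviation of $u_i$ under $P_i(x,\cdot)$, and let $s_0$ be that of $u_0$ under $\pi^{(0)}$.

Put $M_i^-=\sum wP_iu_i(x)$ after (b), and $M_i=\sum wu_i(x)$ after (c). Let $M_0=\sum wu_0(x)$ at the start. Then $M_0,M_1^-,M_1,\dots,M_n=\hat Z$ is a martingale of mean 1. Orthogonality of its increments gives the standard decomposition [16]

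$$\epsilon^2=\frac{s_0^2}{N_0}+\sum_{i=1}^n\Big\langle\sum w^2s_i(x)^2\Big\rangle+\sum_{i=1}^n\big\langle(M_i^--M_{i-1})^2\big\rangle . \tag{10}$$

The inner sum in the middle term runs over the walkers present after (b).

**Theorem 1.** If $K<\infty$, every annealing algorithm with $\langle N\rangle<\infty$ satisfies

$$\langle N\rangle\,\epsilon^2\;\ge\;\Big(\frac{K}{\log4}\Big)^2=\frac{k^2}{4}. \tag{11}$$

*Proof.* We may assume that $\epsilon<\infty$. Define

$$\Lambda=s_0+\sum_{i=1}^n\int s_i\,dm_i .$$

By (8), $\Lambda$ is the mean of a sum of $N$ terms. There are $N_0$ terms equal to $s_0/N_0$, and one term $ws_i(x)$ for each Metropolis step. As in [13], the Cauchy–Schwarz inequality and (10) give

$$\Lambda\le\langle N\rangle^{1/2}\epsilon . \tag{12}$$

Now apply the Proposition to (9) for $i=n,\dots,1$. Since $K(\nu_0)=\mathrm{Ent}(u_0)\le cs_0$, we obtain

$$K=K(\nu_0)+\sum_{i=1}^n\big[K(\nu_i)-K(\nu_{i-1})\big]\le\Lambda\log4 .\qquad∎$$

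The square has a simple origin. The algorithm must remove $k$ bits of entropy, and spending $L$ steps on one bit leaves a relative variance of order $1/L$. Keeping the total variance below $\epsilon^2$ thus takes $L\sim k/\epsilon^2$ steps for each of the $k$ bits. Steps with a certain outcome have $s_i(x)=0$, so (11) remains true if they are not counted.

The walkers need not start from $\pi^{(0)}$.

**Corollary.** Let $\pi^{(0)}$ be $\sigma$-finite, and draw the initial walkers from a probability measure $\mu=\gamma_0\pi^{(0)}$. Suppose that $\langle N\rangle$, $K(\pi)$ and $\sigma^2=\mathrm{var}_\mu(\log\gamma_0)$ are finite. Then

$$\big[\langle N\rangle^{1/2}\log4+N_0^{1/2}\sigma\big]\,\epsilon\;\ge\;|K(\pi)-K(\mu)| .$$

*Proof.* Equations (8)–(10) and (12) are unchanged, with $s_0$ now taken under $\mu$. We have

$$K(\nu_0)-K(\mu)=\mathrm{Ent}_\mu(u_0)+\mathrm{cov}_\mu(u_0,\log\gamma_0),$$

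and this is at most $(c+\sigma)s_0$ in absolute value. Use both sides of (5), then (12) and $s_0\le N_0^{1/2}\epsilon$. ∎

Next we show that the relative entropy is the only obstacle. We assume that $\pi^{(0)}$ has no atoms. This can always be arranged by adjoining a uniform variable that does not enter $H$, which changes neither $Z$ nor $k$.

**Theorem 2.** Let $\pi^{(0)}$ be an atomless probability measure, and let $\rho=d\pi/d\pi^{(0)}$ be bounded. Put $n=\lceil\log_2\sup\rho\rceil$. For every $\delta>0$ there is an annealing algorithm with

$$\epsilon\le\delta,\qquad\langle N\rangle\le\frac{(k/2+6)^2}{\delta^2}+2n+1 .$$

Consequently the infimum of $\langle N\rangle\epsilon^2$ lies between $(k/2)^2$ and $(k/2+6)^2$.

*Proof.* We construct the stages backwards. The density $\rho_i$ of $\nu_i$ will satisfy $\rho_i\le t_i\equiv4+2^i$, which is true for $\rho_n=\rho$.

Given $\rho_i$, let $A=\{\rho_i>t_{i-1}\}$. This set has measure at most $1/5$, while $\{\rho_i\le2\}$ has measure at least $1/2$. Choose $B\subset\{\rho_i\le2\}$ of the same measure as $A$. Up to null sets, there is a measure-preserving involution $T$ that exchanges $A$ and $B$ and fixes all other points. Take $x\to Tx$ as the proposal, and let $\gamma_i$ equal $1/2$ on $B$ and 1 elsewhere.

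For $x\in A$, write $\rho_i(x)=2\alpha$ and $\rho_i(Tx)=\beta$, so that $\alpha>2\ge\beta$. Then

$$\rho_{i-1}(x)=\alpha+\beta,\qquad\rho_{i-1}(Tx)=\alpha,\qquad s_i(x)=\alpha-\beta .$$

The density is unchanged outside $A\cup B$, and $s_i=0$ outside $A$. Since $t_i/2+2=t_{i-1}$, we have $\rho_{i-1}\le t_{i-1}$.

By (2),

$$K(\nu_i)-K(\nu_{i-1})=\int_A\Big[\alpha\log4-(\alpha+\beta)\,h\Big(\frac{\beta}{\alpha+\beta}\Big)\Big]d\pi^{(0)}\ge(\log4)\int_A\big(\alpha-\sqrt{\alpha\beta}\,\big)\,d\pi^{(0)} .$$

On $A$ we have $\sqrt{\alpha\beta}\le\sqrt{\rho_i}\le2^{-(i-1)/2}\rho_i$. Therefore

$$\int s_i\,dm_i\le\frac{K(\nu_i)-K(\nu_{i-1})}{\log4}+2^{-(i-1)/2}.$$

Also $K(\nu_0)\ge0$, and $\rho_0\le5$ implies $s_0\le2$. Summing over $i$ gives $\Lambda\le k/2+6$.

It remains to choose the resampling. Put $L=(k/2+6)/\delta^2$ and $N_0=\max(1,\lceil Ls_0\rceil)$. In part (b), divide the walkers into two groups, according as $P_iu_i(x)$ is positive or zero. Keep one walker from each nonempty group, chosen with probability proportional to $wP_iu_i(x)$ in the first group and to $w$ in the second. Divide its weight by that probability. Then split each survivor into $\max(1,\lceil Lws_i(x)\rceil)$ copies, which share its weight equally.

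This rule is unbiased. It makes $M_i^-=M_{i-1}$ exactly, so the last sum in (10) vanishes. The copies of a survivor contribute at most $ws_i(x)/L$ to the middle sum, and there are at most $Lws_i(x)+1$ of them. By (8),

$$\epsilon^2\le\Lambda/L\le\delta^2,\qquad\langle N\rangle\le L\Lambda+2n+1 .$$

The last assertion follows on letting $\delta\to0$. ∎

This construction uses complete knowledge of $\pi$, so it is not a practical algorithm. It shows that a bound valid for all proposals and paths cannot improve on (11) beyond the additive 6.

A large variance could be due to rare runs, while typical runs remain accurate [6]. Our last theorem excludes this. It uses the Rényi divergence

$$K_{1/2}=-2\log\langle e^{H/2}\rangle_\pi\le K .$$

**Theorem 3.** Consider an annealing algorithm started from the probability measure $\pi^{(0)}$, with $N\le\bar N$ almost surely. Then for $0\le\theta\le1/2$,

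$$\big\langle(\hat Z/Z)^{1/2}\big\rangle^2\le e^{11\bar N\theta^2}\,\langle e^{\theta H}\rangle_\pi . \tag{13}$$

In particular, with $\Delta=K_{1/2}^2/(44\bar N+4K_{1/2})$,

$$\langle\log(\hat Z/Z)\rangle\le-\Delta,\qquad\mathrm{Prob}\big(\hat Z\ge Ze^{-\Delta/2}\big)\le e^{-\Delta/4}. \tag{14}$$

*Proof.* We combine a fractional moment with a change of measure, a device from the theory of disordered systems [17].

Regard each initial draw as a Metropolis step for $\gamma_0=1$ with proposal $\pi^{(0)}$, so that $P_0u_0=1$. A step of stage $i$ from $x$ uses a proposal $y$ and a uniform variable $U\in(0,1)$. It ends at $x'=y$ if $U\le\gamma_i(y)/\gamma_i(x)$, and at $x'=x$ otherwise. Attach to this step the variables

$$g=\frac{u_i(x')}{P_iu_i(x)},\qquad R=-\log U-2\log\frac{1+g}{2},\qquad\zeta=\frac{e^{\theta R}}{\langle e^{\theta R}\rangle_x}.$$

Here $g=1$ if the denominator vanishes, and $\langle\,\cdot\,\rangle_x$ averages over $y$ and $U$. Thus $\langle g\rangle_x=\langle\zeta\rangle_x=1$. Let $\Pi$ be the product of $\zeta$ over all $N$ steps. Then

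$$\langle\hat Z^{1/2}\rangle^2\le\langle\Pi^{-1}\rangle\,\langle\hat Z\,\Pi\rangle . \tag{15}$$

We start with the first factor. We have

$$\langle e^{R/2}\rangle_x\le2\langle U^{-1/2}\rangle=4,\qquad\langle e^{-R/2}\rangle_x\le\tfrac12\big(\langle U^{1/2}\rangle+1\big)=\tfrac56 .$$

Let $R'$ be an independent copy of $R$. Since $\cosh\theta r-1\le4\theta^2[\cosh(r/2)-1]$,

$$\langle\zeta^{-1}\rangle_x=\langle\cosh\theta(R-R')\rangle_x\le1+4\theta^2\big(\tfrac{10}{3}-1\big)\le e^{28\theta^2/3}.$$

The number of steps in each stage is known before those steps are made. Hence the running product of $e^{-28\theta^2/3}\zeta^{-1}$ is a supermartingale, and $\langle\Pi^{-1}\rangle\le e^{28\bar N\theta^2/3}$.

For the second factor, let $\Pi_i$ be the product of $\zeta$ through stage $i$, and put $\tilde P_if(x)=\langle\zeta f(x')\rangle_x$. The steps are independent, $\langle\zeta\rangle_x=1$, and the resampling is unbiased. Therefore

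$$\Big\langle\Pi_i\sum wf(x)\Big\rangle_{\text{end of stage }i}=\Big\langle\Pi_{i-1}\sum w\,\frac{\gamma_i(x)}{\gamma_{i-1}(x)}\,\tilde P_if(x)\Big\rangle_{\text{end of stage }i-1}.$$

The initial value is $\tilde P_0f$. Neither $N_0$ nor the resampling rule enters this recursion. So we may compute $\langle\hat Z\Pi\rangle$ for a single walker that is never resampled.

For such a walker, the definition of the $u_i$ gives $\hat Z=g_0g_1\cdots g_n$ almost surely on $\{\hat Z>0\}$. By Jensen's inequality, $\langle R\rangle_x\ge1$, and so $\langle e^{\theta R}\rangle_x\ge e^\theta$. Using $(1+g)/2\ge\sqrt g$ and $e^{-\theta}\le(1-\theta)e^{\theta^2}$, we obtain

$$\hat Z\,\Pi\le e^{(n+1)\theta^2}\,\hat Z^{1-\theta}\prod_{i=0}^n(1-\theta)U_i^{-\theta}.$$

The last product changes the law of each $U_i$ to one with $\mathrm{Prob}(U_i\le t)=t^{1-\theta}$. Under this law, step $i$ is a Metropolis step for $\gamma_i^{1-\theta}$, and $\hat Z^{1-\theta}$ is the annealing estimator for those weights. By (8), its mean is $\int\gamma^{1-\theta}d\pi^{(0)}=\langle e^{\theta H}\rangle_\pi$.

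Finally, $n+1\le\bar N$, since with positive probability the original algorithm has walkers at every stage. Now (15) gives (13), because $28/3+1<11$.

By Jensen's inequality, $\langle e^{\theta H}\rangle_\pi\le e^{-\theta K_{1/2}}$. The choice $\theta=K_{1/2}/(22\bar N+2K_{1/2})$ makes the right side of (13) at most $e^{-\Delta}$. The two bounds in (14) follow from the inequalities of Jensen and Markov. ∎

**Example 1.** *Lattice spins annealed from infinite temperature.* Here $\pi^{(0)}$ is uniform, so every symmetric proposal is allowed. For Ising spins on $V$ sites, $k$ is $V$ minus the entropy in bits. At the critical point of the square lattice, Onsager's solution [18] gives $k\approx0.558\,V$ for large $V$. Hence

$$\langle N\rangle\,\epsilon^2\ge(0.077\ldots+o(1))\,V^2 .$$

This holds even if each proposal changes a finite fraction of the lattice, and even if the path passes through arbitrary many-body Hamiltonians. For independent sites, single-site updates already keep the weights stable at a cost of order $V^2$, under the ergodicity assumptions of [9].

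Theorem 3 describes shorter runs. If $K_{1/2}\ge bV$ and the total budget is $t$ sweeps, then $-V^{-1}\log\hat Z$ exceeds the true value by at least $b^2/(44t+4b)$ on average.

**Example 2.** *Cluster moves as proposals.* As in Examples 2 and 3 of [1], let $\pi^{(0)}$ be a ferromagnet, and let $\gamma=e^{-J\Phi}$ add a frustrating or topological term. The proposals may be Swendsen–Wang updates [19] of the ferromagnet. Writing $\mathrm{var}_t$ for the variance at coupling $t$, we have

$$K=\int_0^Jt\,\mathrm{var}_t(\Phi)\,dt,\qquad K_{1/2}=\int_0^J\min(t,J-t)\,\mathrm{var}_t(\Phi)\,dt .$$

Suppose that $\mathrm{var}_t(\Phi)\ge bV$ for $0\le t\le J$. Then $\langle N\rangle\epsilon^2\ge0.13\,(bJ^2V)^2$. In order of magnitude, this is the square of the autocorrelation bound in [1]. Each of these steps is a cluster update of the whole lattice.

**Example 3.** *Rare events.* Let $\gamma$ be the indicator of an event of probability $p$, so that $K=\log(1/p)$. Theorem 1 gives $\langle N\rangle\epsilon^2\ge0.52\log^2p$.

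In subset simulation with fixed levels [20], all the $\gamma_i$ are indicators. The last sentence of the Proposition then improves the bound to

$$\langle N\rangle\,\epsilon^2\ge c^{-2}\log^2p=1.544\ldots\times\log^2p .$$

The constant is $\min_q(1-q)/(q\log^2q)$, which is the optimum in the idealized theory of splitting with independent levels [21]. So no choice of fixed levels, reversible moves or resampling can beat that idealized figure. By Theorem 2, soft constraints can do so when $p$ is small, by a factor that tends to $(\log4)^2/c^2\approx2.97$.

**Example 4.** *Random-walk Metropolis in high dimension.* Let $\pi^{(0)}$ be Lebesgue measure on $\mathbb R^d$, and start from the standard Gaussian $\mu$. Suppose that $\pi$ has finite entropy and covariance at most $\alpha I$, with $\alpha<1$ fixed. Then $K(\pi)-K(\mu)\ge(d/2)\log(1/\alpha)$.

Here the Corollary can be sharpened so that $N_0$ drops out. Put $C=\langle N\rangle\epsilon^2$, and let $D$ be the relative entropy of $\nu_0$ with respect to $\mu$. By (3) and (10), $D\le\log(1+C)$. If $\int|x|^2d\nu_0=rd$, then

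$$K(\nu_0)-K(\mu)=D+\frac d2(1-r).$$

Gaussians maximize entropy, so $D\ge(d/2)(r-1-\log r)$, which is at least $d(1-r)^2/4$ when $r\le1$. Thus $K(\nu_0)-K(\mu)\le D+\sqrt{dD}$. Together with (5) and (12), this gives

$$\sqrt C\log4+\log(1+C)+\sqrt{d\log(1+C)}\ge\frac d2\log\frac1\alpha .$$

Hence, as $d\to\infty$,

$$\langle N\rangle\,\epsilon^2\ge(1-o(1))\,\frac{d^2}{16}\Big(\log_2\frac1\alpha\Big)^2$$

for all symmetric proposals and all paths. This is the same power of $d$ as in the upper bound of [10] on the asymptotic variance for smooth, strongly log-concave targets.

These bounds also indicate where a faster method must be sought. It must give up at least one of our hypotheses. It may use proposals that do not share a reference measure, such as Langevin moves, for which [10] obtains the order $d^{3/2}$ up to logarithms. It may use maps that change volume, or exact samples at intermediate temperatures [14]. It may correlate the moves of different walkers, adapt the kernels during the run, or use a different estimator. Tuning the path and the proposals in an independent pilot run is not enough, because the theorems apply conditionally on that run.
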